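# Anchor Regressions in Multivariate Wasserstein Space Have Smoothness Exactly Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Anchor-based regression predicts a random object by regressing its squared distances to reference objects on the covariates. Its convergence rates assume that these scalar regression functions are smooth, uniformly over all anchors. We ask how much smoothness they inherit from the responses when these are distributions on $\mathbb R^q$, $q\ge2$, under the 2-Wasserstein metric. For smooth log-concave families the answer is three. The squared distance to an arbitrary anchor has a Lipschitz Hessian in the parameter, with a constant that does not depend on the anchor, even though the transport map may be discontinuous. For strongly log-concave families on $\mathbb R^q$, a third derivative exists for every anchor only if the family consists of translations and isotropic dilations of one law. Otherwise, four atoms suffice to destroy it. The same threshold limits estimation. When such responses vary $\beta$-smoothly with $p$ covariates, the minimax sup-norm exponent for the anchor regressions is $\min\{\beta/(2\beta+p),\,3/p\}$.

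## 1 Introduction

A wearable sensor record is often summarized by the distribution of its readings. When several quantities are measured together, such as glucose level and time of day, the outcome is a multivariate distribution. Fréchet regression [16] relates such outcomes to covariates through the Wasserstein distance.

Matabuena, Luo and Madrid Padilla [14] reduce this problem to scalar regression. For each reference object $y$, called an anchor, they fit a neural network to
$$M(x,y)=\mathbb E[d^2(Y,y)\mid X=x],$$
and they predict the anchor with the smallest fitted value. Their rates assume that $M(\cdot,y)$ is a composition of smooth functions in the sense of [11], with constants uniform over every $y$ in the response space. This condition involves both the data and the metric. It leaves open what a modeler would need to know: if the response distribution depends smoothly on the covariates, how smooth are the anchor regressions?

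On the real line nothing is lost, since the distance is an $L^2$ distance between quantile functions. In higher dimensions it is the value of a transport problem. The anchor may be discrete or singular, so the optimal map need not be continuous. The classical properties valid for every anchor, convexity along mixtures and semiconcavity along geodesics [1], give no information beyond order two.

Finer results are known for special targets. For regular densities, González-Sanz and Sheng [8] differentiate the transport map, and Caja-Lopez, Delgadino and Kitagawa [5] compute the second variation of the cost. For a fixed finite set of atoms, Kitagawa, Mérigot and Thibert [10] prove Hölder regularity of the Hessian of the dual objective; see also [6]. Such estimates depend on the regularity of the target or on the configuration of its atoms.

Estimates that are uniform in the target come from the stability theory of optimal transport. Following Delalande and Mérigot [7], sharp bounds have recently been obtained for uniform and log-concave sources [13, 15, 17, 22]. They control the first variation of the potential, and hence second variations of the cost. We know of no third-order estimate that is uniform in the target.

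We prove three results. First, along any smooth log-concave family satisfying Assumption 1 below, the squared Wasserstein distance is bounded in $C^{2,1}$ uniformly over anchors. This verifies the smoothness hypothesis of [14] with index three. Second, for families on $\mathbb R^q$, we show that only location–scale families do better. Third, we find the minimax rate for the anchor regressions, up to logarithms. With more than six covariates, it stays polynomially slower than $n^{-1/2}$ however smoothly the responses vary.

### 1.1 Notation

Write $\langle z\rangle=(1+|z|^2)^{1/2}$, and let $B_r$ be the open ball of radius $r$ about the origin. The norm $\|g\|_{C^\beta}$ is the largest sup norm of a partial derivative of order at most $\beta$. The norm $\|g\|_{C^{2,1}}$ adds to $\|g\|_{C^2}$ the Lipschitz constant of $D^2g$. A bound on this norm is smoothness of index three in the convention of [11, 14]. Constants $c,C>0$ may change between occurrences.

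### 1.2 Outline

Section 2 describes the setting and an estimator. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Preliminaries

Throughout, $q\ge2$ and $d=W_2$. Responses belong to a family of probability measures
$$\mu_\theta(dz)=e^{-V(\theta,z)}\mathbf 1_\Omega(z)\,dz,\qquad\theta\in\mathbb R^K,$$
while anchors range over a nonparametric space $\mathcal Y$.

**Assumption 1.** The function $V$ is infinitely differentiable on $\mathbb R^K\times\mathbb R^q$. For each $j\ge0$, its partial derivatives of order $j$ are bounded in absolute value by $c_j\langle z\rangle^2$. In addition, one of the following holds.

(a) $\Omega=\mathbb R^q$ and $\lambda I\le D_z^2V\le\lambda^{-1}I$ for some $\lambda>0$. The space $\mathcal Y$ consists of all laws $y$ with $\int e^{|w|^2/R^2}\,y(dw)\le2$.

(b) $\Omega$ is open, bounded and convex, and $V(\theta,\cdot)$ is convex on $\Omega$. The space $\mathcal Y$ consists of all laws on $\overline B_R$.

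In both cases $R$ is large enough that every $\mu_\theta$ lies in $\mathcal Y$.

The space $\mathcal Y$ has finite diameter, as required in [14]. Our main object is
$$G_y(\theta)=W_2^2(\mu_\theta,y).$$
If $Y=\mu_{\vartheta(X)}$ for a random function $\vartheta$ independent of $X\in[0,1]^p$, then $M(x,y)=\mathbb E\,G_y(\vartheta(x))$.

**Example 1 (Gaussian responses).** Any Gaussian family with smooth mean and smooth positive definite covariance on a compact parameter box satisfies (a), after a smooth extension to $\mathbb R^K$. This includes the model of Scenario 3 in [14], taken with $q\ge2$:
$$Y=N\big(b(X),\ \Lambda XX^\top\Lambda^\top+(\tfrac12+\sigma^2U^2)I\big).\tag{1}$$
Here $b$ is a polynomial map, $\Lambda$ is a $q\times p$ matrix, and $U$ is uniform on $[-1,1]$ and independent of $X$.

**Example 2 (Bounded measurement ranges).** The same Gaussian families, conditioned on a fixed rectangle, satisfy (b).

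### 2.2 Estimator

Suppose that $\theta\mapsto\mu_\theta$ is known and injective on $(-1,1)^K$. We observe independent pairs $(X_i,Y_i)$, $i\le n$, with $Y_i=\mu_{\Theta_i}$ and $\Theta_i\in(-1,1)^K$. Fix an integer $\beta\ge3$. Put $\bar n=n/(C_0\log n)$ for a large constant $C_0$, and let $J$ be the largest integer with $2^{Jp}\le\bar n$.

1. **Decomposition of the distance.** Choose $\mathcal K\in C_c^\infty(\mathbb R^K)$ with integral one and vanishing moments of orders one and two. With $\mathcal K_j=2^{jK}\mathcal K(2^j\cdot)$, set
$$G_{y,0}=\mathcal K_0*G_y,\qquad G_{y,j}=(\mathcal K_j-\mathcal K_{j-1})*G_y\quad(j\ge1).$$

2. **One regression for each scale.** For $0\le j\le J$, partition $[0,1]^p$ into cubes of side $h_j=\lfloor(4^{j\beta}\bar n)^{1/(2\beta+p)}\rfloor^{-1}$. On each cube, fit a polynomial of degree less than $\beta$ to the pairs $(X_i,G_{y,j}(\Theta_i))$ by least squares. Let $\widehat M(\cdot,y)$ be the sum of the $J+1$ fits.

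## 3 Theory

### 3.1 General Theory for Arbitrary Anchors

**Theorem 1.** *Under Assumption 1,*
$$\sup_{y\in\mathcal Y}\|G_y\|_{C^{2,1}(\mathbb R^K)}\le C,$$
*where $C$ depends only on $q,K,\Omega,\lambda,R$ and $c_0,\dots,c_3$.*

**Remark 1.** Let $u$ be the parameter derivative of the Brenier potential. The third derivative of the cost involves $D^2u$, for which we have no bound uniform in the anchor. Two integrations by parts replace this term by the integral of $u$ against a measure. Log-concavity makes that measure nonnegative and controls its mass. We then bound $u$ pointwise through a Sobolev inequality that needs no ellipticity bound.

We have $\|G_y-G_{y'}\|_\infty\le2\operatorname{diam}(\mathcal Y)\,W_2(y,y')$. The interpolation inequality $\|D^jg\|_\infty\le C\|g\|_\infty^{1-j/3}\|g\|_{C^{2,1}}^{j/3}$ therefore gives the following.

**Corollary 1.** *Under Assumption 1, for all $y,y'\in\mathcal Y$,*
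$$\|D^2G_y-D^2G_{y'}\|_\infty\le C\,W_2(y,y')^{1/3}.$$

In particular, Hessians computed from discrete approximations of an anchor converge uniformly, at a rate that does not depend on the regularity of the anchor.

Call a family *location–scale* on a set if any two of its members there are related by a map $z\mapsto\alpha z+b$ with a scalar $\alpha>0$.

**Theorem 2.** *Suppose that Assumption 1(a) holds, and let $\mathcal U\subset\mathbb R^K$ be open and convex. If the family is location–scale on $\mathcal U$, then $G_y$ is infinitely differentiable there, and each derivative is bounded uniformly in $y\in\mathcal Y$. Otherwise there are $\theta_0\in\mathcal U$, a unit vector $e$, and an anchor $y\in\mathcal Y$ with four atoms such that*
$$G_y(\theta_0+se)=Q(s)+\kappa|s|^3+o(|s|^3),\qquad s\to0,\tag{2}$$
*where $Q$ is a polynomial of degree at most three and $\kappa>0$.*

**Remark 2.** Excluding discrete anchors does not help. By the Arzelà–Ascoli theorem, a uniform smoothness bound of index $t>3$ passes from a set of anchors to its $W_2$-closure. It therefore fails on every dense subset of $\mathcal Y$.

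### 3.2 Theory under Hierarchical Composition Models

Recall from [11, 14] that $\mathcal H(l,\mathcal P)$ consists of $l$-level compositions whose components have smoothness and input dimension given by pairs in $\mathcal P$.

**Corollary 2.** *Suppose that Assumption 1 holds and $Y=\mu_{(\eta(X),\xi)}$. Here $\eta$ has $k$ coordinates, each in $\mathcal H(l,\mathcal P)$, and $\xi\in\mathbb R^{K-k}$ is independent of $X$. Then*
$$M(\cdot,y)\in\mathcal H\big(l+1,\mathcal P\cup\{(3,k)\}\big),$$
*with constants uniform over $y\in\mathcal Y$.*

*The index three cannot be increased. Consider model (1) with $\operatorname{rank}\Lambda\ge2$, and any interior point $x_0$ with $\Lambda x_0\ne0$. For some four-atom anchor $y$, the function $M(\cdot,y)$ is not three times differentiable at $x_0$.*

Thus the scalar rate $\phi_n$ in Theorem 2 of [14] may be taken to be
$$\max\Big\{n^{-6/(6+k)},\ \max_{(t,k')\in\mathcal P}n^{-2t/(2t+k')}\Big\}.$$
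On the other hand, the hypothesis of that theorem cannot hold on $\mathcal Y$ for model (1) with all smoothness indices above three. Its coverage condition is a separate requirement on the anchors.

**Remark 3.** Suppose that each response is replaced by the empirical law of $m$ draws from it. By the triangle inequality, the resulting regression functions converge to $M$ uniformly as $m\to\infty$. In model (1), no smoothness bound of index $t>3$ can therefore be uniform in both $m$ and $y$.

### 3.3 Minimax Theory

Corollary 1 of [14] takes as its input a sup-norm rate for the anchor regressions. We now determine that rate when smoothness is imposed on the responses themselves.

Fix $L\ge2$ and an integer $\beta\ge3$. Let $\mathcal M_\beta$ be the set of laws of $(X,\mu_{\vartheta(X)})$, where $X$ is uniform on $[0,1]^p$ and $\vartheta:[0,1]^p\to(-1,1)^K$ is a random function independent of $X$ with $\mathbb E\|\vartheta\|_{C^\beta}^\beta\le L$. Put
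$$\gamma=\min\Big\{\frac{\beta}{2\beta+p},\ \frac3p\Big\}.$$

**Theorem 3.** *Suppose that Assumption 1 holds and that $\theta\mapsto\mu_\theta$ is injective on $(-1,1)^K$. The following hold for all large $n$.*

*(i) Let $y_1,\dots,y_n\in\mathcal Y$ be chosen independently of the sample. Under every law in $\mathcal M_\beta$, with probability at least $1-C/n$,*
$$\max_{i\le n}\|\widehat M(\cdot,y_i)-M(\cdot,y_i)\|_\infty\le Cn^{-\gamma}(\log n)^{1+\gamma}.$$

*(ii) Suppose that case (a) holds and that the family is not location–scale on $(-1,1)^K$. Then there is a four-atom anchor $y$ such that, for every $x_0\in[0,1]^p$ and every estimator $T$,*
$$\sup_{P\in\mathcal M_\beta}P^{\otimes n}\big(|T-M(x_0,y)|\ge cn^{-\gamma}\big)\ge\tfrac14 .$$

For location–scale families, Theorem 2 shows that $M(\cdot,y)$ is $\beta$-smooth, so the usual exponent $\beta/(2\beta+p)$ is attainable. For all other families in case (a), the exponent is strictly smaller exactly when $\beta(p-6)>3p$. This already occurs for centered bivariate Gaussians with varying correlation.

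## 4 Final Remarks

For log-concave responses, the multivariate Wasserstein metric transmits smoothness of index three to the anchor regressions, and in general no more.

In case (b), convexity of $V$ is used only to control the measure in Remark 1. We do not know whether Theorem 1 holds for all smooth positive densities on a bounded convex domain. Theorem 3 concerns the scalar regressions on which the anchor method is built. It is not a lower bound for estimating the conditional Fréchet mean by other means, and its estimator uses knowledge of the family $\{\mu_\theta\}$.

## Appendix: Proofs

### A.1 Proof of Theorem 1

Constants in this proof depend only on the quantities listed in the theorem.

**Step 1: reduction to regular data.** In case (b), translate so that $0\in\Omega$, enlarging $R$ if necessary. Every anchor is a $W_2$-limit of laws $y=e^{-\Psi}\mathbf 1_{B_N}dw$ with $\Psi\in C^\infty(\mathbb R^q)$. We may require $\int e^{|w|^2/R^2}dy\le3$ in case (a), and $N=R+1$ in case (b). To see this, condition on a ball, mollify, and mix in a small multiple of the uniform law on a larger ball. Fix such a $y$.

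Next, condition $\mu_\theta$ on a domain $\mathcal O$ that will increase to $\Omega$. In case (a), $\mathcal O$ is a centered ball of radius at least $N+4$. In case (b), it is a smooth uniformly convex subdomain containing a fixed ball about the origin. Conditioning adds $\log\mu_\theta(\mathcal O)$ to $V$, and this term has bounded $C^3$ norm.

From now on, $\rho=e^{-V}$ denotes the conditioned density and its law, and integrals are over $\mathcal O$. Each moment of $\rho$ is bounded, and $|\nabla V|\le C\langle z\rangle$. The outer normal $\mathbf n$ of $\partial\mathcal O$ satisfies $z\cdot\mathbf n\ge c\langle z\rangle$.

Let $\varphi$ be the Brenier potential from $\rho$ to $y$, and put $F=\int z\cdot\nabla\varphi\,\rho$. Then $|F|\le C$ and
$$W_2^2(\rho,y)=\int|z|^2\rho+\int|w|^2dy-2F.$$
It suffices to show that $F$ is smooth in $\theta$ and that its first three derivatives along any unit direction are bounded by $C$. Polarization then bounds the mixed derivatives, and Arzelà–Ascoli gives the $C^{2,1}$ bound in the limit.

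We will use the growth bound
$$|\nabla\varphi(z)|\le C\langle z\rangle.\tag{3}$$
It is immediate in case (b), and in case (a) when $|z|\ge N$. Otherwise, suppose $w=\nabla\varphi(z)\ne0$, and let $B'\subset\mathcal O$ be the unit ball centered at $z+3w/|w|$. For $z'\in B'$, monotonicity gives $\nabla\varphi(z')\cdot(z'-z)\ge2|w|$, so $|\nabla\varphi(z')|\ge|w|/2$. Hence
$$e^{-C\langle z\rangle^2}\le\rho(B')\le3e^{-|w|^2/(4R^2)},$$
which proves (3).

**Step 2: linearization.** We use the following theorem of Caffarelli [3] and Urbas [21]. If two densities are positive and smooth on the closures of bounded, smooth, uniformly convex domains, then the Brenier potential is smooth up to the boundary, and its gradient is a diffeomorphism between the closures. Thus $H=D^2\varphi$ is positive definite, and
$$\log\det D^2\varphi-\Psi(\nabla\varphi)=\log\rho\ \text{ in }\mathcal O,\qquad|\nabla\varphi|^2=N^2\ \text{ on }\partial\mathcal O.\tag{4}$$

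We have $\rho H^{-1}=e^{-\Psi(\nabla\varphi)}\operatorname{cof}H$, and the cofactor matrix is divergence free. The linearization of the first expression in (4) is therefore $u\mapsto\rho^{-1}\operatorname{div}(\rho H^{-1}\nabla u)$. On the boundary, $H\nabla\varphi$ is a positive multiple of $\mathbf n$. The linearization of the second expression is thus a positive multiple of $\mathbf n\cdot H^{-1}\nabla u$.

Smooth dependence on $\theta$ follows by an argument like that of [8]. Add an unknown constant to the first equation and prescribe $\varphi(0)$. By Schauder theory for the conormal problem, the linearized system is then an isomorphism between Hölder spaces of any order, so the implicit function theorem applies. The nearby solutions are uniformly convex, and their gradients map $\mathcal O$ onto $B_N$. Conservation of mass forces the added constant to vanish, so they are the Brenier potentials.

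Restrict $\theta$ to a line of unit speed, and denote derivatives along it by primes. Set
$$u=\varphi',\qquad v=H^{-1}\nabla u,\qquad a=\rho'/\rho,\qquad\mathcal E(f,g)=\int\nabla f\cdot H^{-1}\nabla g\,\rho .$$
Then $|a|+|\nabla a|\le C\langle z\rangle^2$. Differentiating (4) gives $\operatorname{div}(\rho v)=a\rho$ and $v\cdot\mathbf n=0$. Equivalently, for Lipschitz $g$,
$$\mathcal E(u,g)=\int v\cdot\nabla g\,\rho=-\int ag\rho.\tag{5}$$
By adding a function of $\theta$ to $\varphi$, we arrange that $u$ has median zero under $\rho$ at the parameter value considered.

**Step 3: an identity for the third derivative.** Kantorovich duality gives $F'=\int\varphi\rho'$. Hence
$$F''=\int\varphi\rho''+\int u\rho',\qquad F'''=\int\varphi\rho'''+2\int u\rho''+\int u'\rho'.$$
Differentiate (5) with $g$ fixed, and then take $g=u$. Since $H'=D^2u$ and $\mathcal E(u',u)=-\int u'\rho'$, we obtain
$$\int u'\rho'=\int u\rho''+\int a\,v\cdot\nabla u\,\rho-\int D^2u(v,v)\rho.\tag{6}$$

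Let $\mathrm{II}\ge0$ be the second fundamental form of $\partial\mathcal O$ and $dS$ its surface measure. Define a measure on $\overline{\mathcal O}$ by
$$d\mathfrak m=\big\{\operatorname{tr}((Dv)^2)+D^2V(v,v)\big\}\rho\,dz+\mathrm{II}(v,v)\rho\,dS.$$
For smooth $\tau$, we claim that
$$\int\tau\,d\mathfrak m=\int\big\{\tau a^2+2a\,v\cdot\nabla\tau+D^2\tau(v,v)\big\}\rho.\tag{7}$$
This is a weighted identity of Bochner–Reilly type; compare [12]. Since $a=\operatorname{div}v-\nabla V\cdot v$, direct differentiation gives
$$\operatorname{div}\big(\rho\,(v\cdot\nabla)v\big)=\big\{\operatorname{tr}((Dv)^2)+D^2V(v,v)+v\cdot\nabla a\big\}\rho.$$
Multiply by $\tau$ and integrate by parts. On the boundary, $\mathbf n\cdot(v\cdot\nabla)v=-\mathrm{II}(v,v)$ because $v$ is tangent. Applying (5) to $v\cdot\nabla\tau$ and to $\tau a$ gives
$$-\int\nabla\tau\cdot(v\cdot\nabla)v\,\rho=\int\{D^2\tau(v,v)+a\,v\cdot\nabla\tau\}\rho,$$
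$$-\int\tau\,v\cdot\nabla a\,\rho=\int\{\tau a^2+a\,v\cdot\nabla\tau\}\rho.$$
These prove (7). Taking $\tau=u$ and substituting in (6) yields
$$F'''=\int\varphi\rho'''+3\int u\rho''+\int\{ua^2+3a\,v\cdot\nabla u\}\rho-\int u\,d\mathfrak m.\tag{8}$$

**Step 4: sign and mass of $\mathfrak m$.** Differentiating $Hv=\nabla u$ in space shows that the matrix
$$\mathsf S=H\,Dv=D^2u-D^3\varphi(v,\cdot,\cdot)$$
is symmetric. Consequently,
$$\operatorname{tr}((Dv)^2)=\|H^{-1/2}\mathsf SH^{-1/2}\|_F^2\ge0,$$
and $\mathfrak m$ is nonnegative. This positivity is the infinitesimal form of convexity of entropy along generalized geodesics [1]; see [9] for related Bochner arguments.

In case (b), taking $\tau=1$ in (7) bounds the mass of $\mathfrak m$. In case (a), take $\tau=(1+48/\lambda+|z|^2)^2$. Then $|\nabla\tau|\le2\tau$ and $D^2\tau\le\lambda\tau I/4$, so
$$\int\tau\,d\mathfrak m\le C\int\tau a^2\rho+\frac\lambda2\int\tau|v|^2\rho\le C+\frac12\int\tau\,d\mathfrak m.$$
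We conclude that
$$\int\langle z\rangle^4d\mathfrak m\le C\ \text{ in both cases},\qquad\int|v|^2\rho\le C\ \text{ in case (a)}.\tag{9}$$

**Step 5: a Sobolev inequality uniform in the anchor.** Estimates for linearized Monge–Ampère operators are classical under structural conditions on $\det H$ [4, 19]. Here we use only (3).

Put $\omega=\langle z\rangle^{-1}$ and $\mathcal N(f)=\int|\nabla f|\omega\rho$. We first show that, for Lipschitz $f\ge0$ with $\rho(f=0)\ge1/2$,
$$\int f\rho+\int_{\partial\mathcal O}f\omega\rho\,dS\le C\mathcal N(f).\tag{10}$$
The divergence theorem, applied to $f\omega^2\rho z$, gives
$$c\int_{\partial\mathcal O}f\omega\rho\,dS\le\mathcal N(f)+\int f\{\operatorname{div}(\omega^2z)-\omega^2z\cdot\nabla V\}\rho.$$
For a fixed large $r_*\ge1$, the expression in braces is at most $-c+C\mathbf 1_{B_{r_*}}$. In case (a) this follows from $z\cdot\nabla V\ge\lambda|z|^2-C|z|$. In case (b) it holds once $B_{r_*}\supset\Omega$.

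Enlarge $r_*$ so that $\rho(B_{r_*})\ge3/4$. Then $f$ vanishes on a subset of the convex set $\mathcal O\cap B_{r_*}$ of volume at least $c$. The $L^1$ Poincaré inequality on this set gives $\int_{B_{r_*}}f\rho\le C\mathcal N(f)$, and (10) follows.

Now let $g\ge0$ be Lipschitz with $\rho(g=0)\ge1/2$. Since $|\nabla g|^2\le\Delta\varphi\,(\nabla g\cdot H^{-1}\nabla g)$, Cauchy–Schwarz gives
$$\mathcal N(g^2)^2\le4\,\mathcal E(g,g)\int g^2\omega^2\Delta\varphi\,\rho.$$
Integrate the last factor by parts. By (3), the bound $|\nabla(\omega^2\rho)|\le C\omega\rho$, and (10),
$$\int g^2\omega^2\Delta\varphi\,\rho\le C\Big\{\int_{\partial\mathcal O}g^2\omega\rho\,dS+\mathcal N(g^2)+\int g^2\rho\Big\}\le C\mathcal N(g^2).$$
Therefore $\mathcal N(g^2)\le C\mathcal E(g,g)$.

For $r\ge r_*$, the embedding $W^{1,1}\subset L^{q/(q-1)}$ on $\mathcal O\cap B_r$ has a uniform constant. Indeed, this set is a ball of radius at least one, or a convex set lying between two fixed balls. Moreover, $e^{-Cr^2}\le\rho\le e^{Cr^2}$ on it. Applying (10) and the embedding to $g^2$ yields
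$$\int g^2\rho\le C\mathcal E(g,g),\qquad\Big(\int_{B_r}g^{2q/(q-1)}\rho\Big)^{(q-1)/q}\le S_r\,\mathcal E(g,g),\tag{11}$$
where $S_r=e^{Cr^2}$.

**Step 6: a pointwise bound on $u$.** Let $r\ge r_*$ and $A>0$. Suppose that a smooth function $f$ satisfies $\rho(f\le0)\ge1/2$ and
$$\mathcal E(f,g)\le A\int_{B_r}g\rho\qquad\text{for all Lipschitz }g\ge0.\tag{12}$$
We show by Stampacchia's truncation method [18] that $f\le CAr^2$ on $\mathcal O\cap B_r$.

For $t\ge0$, put $I(t)=\int_{B_r}(f-t)_+\rho$ and $m(t)=\rho(B_r\cap\{f>t\})$, so that $dI/dt=-m$ almost everywhere. For $g=(f-t)_+$, condition (12) gives $\mathcal E(g,g)\le AI$. Hölder's inequality and the two bounds in (11) then give
$$I\le CA\,m,\qquad I\le AS_r\,m^{1+1/q}.$$
The first inequality implies $I(t)\le CAe^{-t/(CA)}$. Hence $I(t_1)\le AS_r^{-q}$ for some $t_1\le CAr^2$. By the second, $I^{1/(q+1)}$ decreases at rate at least $(AS_r)^{-q/(q+1)}/(q+1)$ while it is positive. Thus $I$ vanishes at $t_1+(q+1)A$, as required.

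In case (b), this applies directly to $f=\pm u$ and gives $|u|\le C$.

In case (a), fix $z_0\in\mathcal O$ and define
$$h(z)=\varphi(z_0)-\varphi(z)+\nabla\varphi(z)\cdot(z-z_0).$$
Then $h\ge0$, $h(z_0)=0$ and $H^{-1}\nabla h=z-z_0$. Convexity of $\mathcal O$ gives $(z-z_0)\cdot\mathbf n\ge0$. For $g\ge0$, integration by parts therefore yields
$$\mathcal E(h,g)\ge\int g\{(z-z_0)\cdot\nabla V-q\}\rho\ge\int g\Big\{\frac\lambda2|z|^2-C\langle z_0\rangle^2\Big\}\rho.$$
Take $f=\pm u-C_1h$ with a large fixed $C_1$. Then $\rho(f\le0)\ge1/2$, and by (5),
$$\mathcal E(f,g)\le\int g\{C\langle z_0\rangle^2-|z|^2\}\rho.$$
So (12) holds with $A=r^2$, where $r$ is a large fixed multiple of $\langle z_0\rangle$. Evaluating $f$ at $z_0$, we obtain in both cases
$$|u(z)|\le C\langle z\rangle^4.\tag{13}$$

**Step 7: conclusion.** For $j=1,2,3$, we have $\int\rho^{(j)}=0$ and $|\rho^{(j)}|\le C\langle z\rangle^{2j}\rho$. Hence (3) and (13) bound $\int\varphi\rho^{(j)}$, $\int u\rho^{(j)}$ and $\int ua^2\rho$. In particular, $F'$ and $F''$ are bounded. By (9) and (13), so is $\int|u|\,d\mathfrak m$.

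The remaining term in (8) is $\int a\,v\cdot\nabla u\,\rho$. In case (a), it equals $-\int u(a^2+v\cdot\nabla a)\rho$ by (5), and this is bounded by (9) and (13). In case (b), we use $v\cdot\nabla u\ge0$ to bound its absolute value by
$$\|a\|_\infty\,\mathcal E(u,u)=\|a\|_\infty\Big|\int au\rho\Big|\le C.$$
Thus $|F'''|\le C$. ∎

### A.2 Proof of Theorem 2

**Step 1: location–scale families.** Suppose that $\mu_\theta$ is the law of $\alpha(\theta)Z+b(\theta)$ for a fixed random vector $Z$. The maximal correlation $\sup_\pi\int z\cdot w\,d\pi$ over couplings of $\mu_\theta$ and $y$ equals $\alpha(\theta)$ times that of $Z$, plus $b(\theta)\cdot\int w\,dy$. The functions $\alpha$ and $b$ are determined by the mean and total variance of $\mu_\theta$. These have bounded derivatives of every order, and the variance is bounded below. This proves the first assertion.

**Step 2: four-atom anchors.** Fix $\theta_0$, $e$, and linearly independent vectors $e_1,e_2\in\mathbb R^q$. For $Z\sim\mu_{\theta_0+se}$, put $\zeta_i=e_i\cdot Z$. The pair $\zeta$ has a positive density $f_s$, which is jointly smooth and has rapidly decreasing derivatives. Write $S_s(t)=P_s(\zeta_1>t_1,\zeta_2>t_2)$, and define the survival copula $\mathcal C_s$ by
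$$\mathcal C_s\big(P_s(\zeta_1>t_1),P_s(\zeta_2>t_2)\big)=S_s(t).$$

Fix $t^0\in\mathbb R^2$, and let $m_i=P_0(\zeta_i>t_i^0)$ and $m_{12}=S_0(t^0)$. Let $y$ be the law of $\sum_i\mathbf 1\{\zeta_i>t_i^0\}e_i$ under $P_0$. Shrinking $e_1,e_2$ and $t^0$ by a common factor preserves the copula and the masses, so we may assume $y\in\mathcal Y$. We claim that (2) holds whenever
$$\partial_s\mathcal C_s(m_1,m_2)\big|_{s=0}\ne0.\tag{14}$$

By duality, the maximal correlation is $F(s)=\min_{t,\varepsilon}\Phi(s,t,\varepsilon)$, where
$$\Phi=\mathbb E_s\max\{0,\ \zeta_1-t_1,\ \zeta_2-t_2,\ \zeta_1+\zeta_2-t_1-t_2+\varepsilon\}+m_1t_1+m_2t_2-m_{12}\varepsilon.$$
This function is convex in $(t,\varepsilon)$. The last entry is the unique maximum exactly when $\zeta_1-t_1$, $\zeta_2-t_2$ and their sum all exceed $-\varepsilon$. For $\varepsilon\le0$ this region is a quadrant. For $\varepsilon>0$ it is a quadrant with the triangle
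$$\triangle_\varepsilon=\{w:w_1>-\varepsilon,\ w_2>-\varepsilon,\ w_1+w_2\le-\varepsilon\}$$
removed. Integrating in $\varepsilon$ gives $\Phi=\Phi^0-\Xi$, where
$$\Phi^0=\sum_i\{\mathbb E_s(\zeta_i-t_i)_++m_it_i\}+\int_0^\varepsilon S_s(t_1-r,t_2-r)\,dr-m_{12}\varepsilon,$$
$$\Xi=\int_0^{\varepsilon_+}P_s(\zeta-t\in\triangle_r)\,dr.$$

The function $\Phi^0$ is smooth. At $\varepsilon=0$, its gradient in $(t,\varepsilon)$ is
$$\big(m_1-P_s(\zeta_1>t_1),\ m_2-P_s(\zeta_2>t_2),\ S_s(t)-m_{12}\big),\tag{15}$$
which vanishes at $s=0$, $t=t^0$. Its Hessian there is the quadratic form
$$\sum_i\{(\pi_i-\sigma_i)\dot t_i^2+\sigma_i(\dot t_i-\dot\varepsilon)^2\}.$$
Here $\pi_i$ is the density of $\zeta_i$ at $t^0_i$, and $\sigma_i=-\partial_iS_0(t^0)\in(0,\pi_i)$. The form is positive definite. Hence $\Phi^0$ has a smooth curve of local minimizers $(t(s),\varepsilon(s))$, with smooth value $F^0(s)$. If $\varepsilon'(0)$ were zero, (15) evaluated at $t(s)$ would have zero derivative at $s=0$, contradicting (14).

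Consider the ball of radius $|s|^{3/2}$ about $(t(s),\varepsilon(s))$. Since $\triangle_r$ has area $r^2/2$, uniformly on this ball,
$$\Xi=\tfrac16f_0(t^0)(\varepsilon'(0)s)_+^3+o(|s|^3).$$
Also, $\Phi^0\ge F^0(s)$ on the ball, and $\Phi^0\ge F^0(s)+c|s|^3$ on its boundary. For small $s$, the convex function $\Phi$ therefore attains its global minimum inside the ball, and
$$F(s)=F^0(s)-\tfrac16f_0(t^0)(\varepsilon'(0)s)_+^3+o(|s|^3).$$
Since $r_+^3=(|r|^3+r^3)/2$, this proves (2) with $\kappa=f_0(t^0)|\varepsilon'(0)|^3/6$.

**Step 3: rigidity.** Suppose that (14) fails for all choices of $\theta_0\in\mathcal U$, $e$, $e_1,e_2$ and $t^0$. Let $Z\sim\mu_\theta$ and $\widetilde Z\sim\mu_{\tilde\theta}$ with $\theta,\tilde\theta\in\mathcal U$. Then their projections on any two independent directions have the same copula.

For $w\ne0$, let $T_w$ be the smooth increasing bijection of $\mathbb R$ such that $P(w\cdot\widetilde Z>T_w(t))=P(w\cdot Z>t)$. Take independent $e_1,e_2$, put $e_3=-e_1-e_2$, and let $A_i=\{e_i\cdot Z>t_i\}$. Inclusion–exclusion gives
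$$P(A_1\cap A_2\cap A_3)+P(A_1^c\cap A_2^c\cap A_3^c)=1-\sum_iP(A_i)+\sum_{i<j}P(A_i\cap A_j).$$
Because the density is positive, the left side vanishes exactly when $t_1+t_2+t_3=0$. The right side is unchanged when $Z$ and $t_i$ are replaced by $\widetilde Z$ and $T_{e_i}(t_i)$. Using $T_{-w}(-t)=-T_w(t)$, we deduce that
$$T_{e_1+e_2}(t_1+t_2)=T_{e_1}(t_1)+T_{e_2}(t_2).$$
Hence $T_{e_1}'(t_1)=T_{e_2}'(t_2)$ for all $t_1,t_2$. Since $q\ge2$, all the maps $T_w$ are affine with a common slope $\alpha>0$. Taking expectations identifies the intercept of $T_w$ as $w\cdot b$, where $b=\mathbb E\widetilde Z-\alpha\mathbb EZ$. By the Cramér–Wold theorem, $\widetilde Z$ has the law of $\alpha Z+b$. ∎

### A.3 Proof of Corollary 2

We have $M(x,y)=g_y(\eta(x))$ with $g_y=\mathbb E\,G_y(\cdot,\xi)$. Theorem 1 bounds $\|g_y\|_{C^{2,1}}$ uniformly in $y$, which proves the first assertion.

In model (1), take $e_1$ to be a small positive multiple of $\Lambda x_0$. Choose $e\in\mathbb R^p$ such that $e_2=\Lambda e$ is small, nonzero and orthogonal to $e_1$. Conditional on $U$, along $x=x_0+se$, the correlation $r(s)$ of $(\zeta_1,\zeta_2)$ satisfies $r(0)=0$ and $r'(0)>0$.

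Let $t^0$ be the pair of medians at $s=0$. The anchor in Step 2 of Section A.2 is then uniform on $\{0,e_1,e_2,e_1+e_2\}$, whatever the value of $U$. The Gaussian orthant formula
$$\mathcal C_s(\tfrac12,\tfrac12)=\tfrac14+\tfrac1{2\pi}\arcsin r(s)$$
verifies (14). Writing $g_U(s)$ for the squared distance from the response to this anchor, we obtain
$$\frac{g_U(s)+g_U(-s)-2g_U(0)-g_U''(0)s^2}{|s|^3}\longrightarrow2\kappa(U)>0.$$
Theorem 1 bounds the quotient uniformly. By dominated convergence, the same quotient for $M(x_0+se,y)$ has a positive limit. For a three times differentiable function the limit would be zero. ∎

### A.4 Proof of Theorem 3

**Step 1: upper bound.** For $j\ge1$, the kernel $\mathcal K_j-\mathcal K_{j-1}$ and all its derivatives annihilate quadratic polynomials. Theorem 1 and Taylor's formula therefore give, uniformly in $y$,
$$\|D^kG_{y,j}\|_\infty\le C2^{(k-3)j}\quad(0\le k\le\beta),\qquad\Big\|G_y-\sum_{j\le J}G_{y,j}\Big\|_\infty\le C2^{-3J}.$$
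At scale $j$, the responses are thus bounded by $C2^{-3j}$. By the chain rule and the moment bound on $\vartheta$, their regression function has $C^\beta$ norm at most $C2^{(\beta-3)j}$.

Fix a cube of side $h_j$. Let $\mathbf b(x)$ be the vector of monomials of degree less than $\beta$ in coordinates rescaled to the unit cube, extended by zero outside the cube. Since $2^{jp}\le\bar n$, we have $nh_j^p\ge C_0\log n$. Bernstein's inequality gives the following two bounds with probability at least $1-Cn^{-4}$.

- The matrix $(nh_j^p)^{-1}\sum_i\mathbf b(X_i)\mathbf b(X_i)^\top$ has eigenvalues in $[c,C]$.
- The regression errors $\epsilon_i$ satisfy $|(nh_j^p)^{-1}\sum_i\mathbf b(X_i)\epsilon_i|\le C2^{-3j}(\bar nh_j^p)^{-1/2}$.

Comparing the fit with a Taylor polynomial of the regression function bounds its sup-norm error on the cube by
$$C2^{-3j}\big\{(2^jh_j)^\beta+(\bar nh_j^p)^{-1/2}\big\}\le C2^{-3j}(2^{jp}/\bar n)^{\beta/(2\beta+p)}.$$
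There are at most $n^3$ choices of anchor, scale and cube, so these bounds hold simultaneously with probability at least $1-C/n$. They form a geometric sequence in $j$. Its first term is of order $\bar n^{-\beta/(2\beta+p)}$, and its last is at most of order $2^{-3J}\asymp\bar n^{-3/p}$. Summing over $j$ proves (i).

**Step 2: the lower bound $n^{-3/p}$.** We use the two-point method [20]. If two sample laws are within $1/2$ in total variation and their targets differ by $\delta$, then any estimator errs by at least $\delta/2$ with probability at least $1/4$ under one of them.

Take $y,\theta_0,e$ from Theorem 2, and put $g(s)=G_y(\theta_0+se)$. Choose $s_0>0$ such that $\theta_0+se\in(-1,1)^K$ for $|s|\le s_0$. Let $\ell:\mathbb R\to[-s_0,s_0]$ be smooth and compactly supported, with $\ell(s)=s$ near zero.

We use the classical fact that projections in a cone of directions need not determine a law; see [2]. Let $\chi_1$ be a real Schwartz function on $\mathbb R^p$ with integral one and Fourier transform supported in the unit ball. Let $k$ be a nonzero real even Schwartz function on $\mathbb R$ whose Fourier transform is nonnegative and supported in $\{1<|\tau|<2\}$. Set $\chi_2=k''''$. Then $\chi_2$ annihilates polynomials, whereas
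$$\int|b|^3\chi_2(b)\,db=12k(0)>0.$$

The function $\chi(a,b)=\chi_1(a)\chi_2(b)$ has integral zero. Let $(A,B)$ have density $\chi_+/m_*$ or $\chi_-/m_*$, where $\chi_\pm$ are the positive and negative parts and $m_*=\int\chi_+$. Define
$$\vartheta(x)=\theta_0+\ell\big(c_*\{A\cdot(x-x_0)+hB\}\big)e,\qquad h=\tfrac12(2n)^{-1/p}.$$
All moments of $A$ are finite. For a small fixed $c_*>0$, both resulting laws therefore belong to $\mathcal M_\beta$.

If $|\xi|\ge1$, then $\widehat\chi(\tau\xi,\tau)=0$ for every $\tau$, so $A\cdot\xi+B$ has the same distribution under both densities. The two conditional laws of $Y$ thus agree whenever $|x-x_0|\ge h$. The sample laws are within $n(2h)^p=1/2$ in total variation.

The remainder $g(\ell(s))-Q(s)-\kappa|s|^3$ is $o(|s|^3)$ at zero and is bounded by $C|s|^3$ everywhere. By dominated convergence, the two values of $M(x_0,y)$ differ by
$$\frac1{m_*}\int g(\ell(c_*hb))\chi_2(b)\,db=\frac{12k(0)\kappa c_*^3+o(1)}{m_*}\,h^3\asymp n^{-3/p}.$$

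**Step 3: the lower bound $n^{-\beta/(2\beta+p)}$.** By (2), $g$ is not constant near zero. Hence $|g'|\ge c$ on some open subinterval of $(-s_0,s_0)$. Let $\xi$ have density $k_1^2$, where $k_1$ is smooth and compactly supported in this interval. Let $\psi\in C_c^\infty(\mathbb R^p)$ satisfy $\psi(0)=1$, and put $h=n^{-1/(2\beta+p)}$. Compare
$$\vartheta_0(x)=\theta_0+\xi e,\qquad\vartheta_1(x)=\theta_0+\big\{\xi+c_*h^\beta\psi((x-x_0)/h)\big\}e.$$
For small $c_*$, both laws belong to $\mathcal M_\beta$. The squared Hellinger distance for one observation is at most $Cc_*^2\|k_1'\|_2^2h^{2\beta+p}$. After decreasing $c_*$, the sample laws are therefore within $1/2$ in total variation. The two values of $M(x_0,y)$ differ by at least $ch^\beta$. Together with Step 2, this proves (ii). ∎
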